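\documentclass[letterpaper,10pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\Undecided}{\textsc{Undecided}}
\newcommand{\Gal}{\mathsf{Gallager}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{How many 3-colorings can\\ Gallager's algorithm decode?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ben-Shimon and Vilenchik adapted Gallager's decoding algorithm to graph
coloring, and showed that it repairs a noisy copy of the coloring planted in
a random graph. In the language of codes, this is a statement about a single
codeword. We determine, up to a constant factor, the largest rate at which
the same algorithm can work. For every $d$ we construct arbitrarily large
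$n$-vertex graphs, with all degrees $\Theta(d)$, that have $2^{\Omega(n/d)}$
proper $3$-colorings. The algorithm recovers each of them exactly, in
$O(\log n)$ iterations, from a small constant fraction of adversarial errors.
Conversely, a graph of minimum degree $d$ has at most $C_\eps2^{22n/d}$ proper
$3$-colorings that are pairwise more than $\eps n$ apart and decodable from
$\eps n$ errors. The proof of the converse also gives a $3$-coloring algorithm
for such graphs with running time $2^{O(n/d)}n^{O(1)}$. This removes a factor
of $\log d$ from the exponent of earlier algorithms, and the new exponent has
optimal order under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction and Results}

A \emph{$3$-coloring} of a graph $G$ on $n$ vertices is a word
$\varphi\in\{1,2,3\}^{V(G)}$. It is \emph{proper} if adjacent vertices receive
different colors. The proper colorings thus form a ternary code of length $n$
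with one check for every edge. Distances between colorings are Hamming
distances, and the \emph{rate} of a set of $M$ colorings is $(\log_2M)/n$.

Gallager~\cite{Gal} decoded Low Density Parity Check (LDPC) codes by passing
messages between symbols and checks. Ben-Shimon and Vilenchik~\cite{BV}
carried his algorithm over to colorings, and related it to the recoloring
procedure of Alon and Kahale~\cite{AK}. We denote their version by $\Gal$.
They considered a random graph with a planted $3$-coloring and sufficiently
large average degree. With probability close to one, $\Gal$ started within
distance $n/120$ of the planted coloring recovers that coloring on all but a
small fraction of the vertices, in $O(\log n)$ iterations.

\subsection{Our Contribution}

A good LDPC code has exponentially many codewords, all served by one decoder.
The theorem of~\cite{BV} concerns one coloring, up to the names of the colors.
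Its authors ask for a counterpart of code rate in the coloring problem, and
make this specific as a question about the number of correctable errors. We
take rate in its usual sense, and ask for how many colorings of a single graph
the conclusion of their theorem can hold.

It is not clear beforehand that positive rate is possible. The decoder is
fixed, and every check is the same inequality between two symbols. One can
build Boolean gates from such checks, but an edge carries influence in both
directions. A gadget that reads a wrong symbol therefore also holds that
symbol in place. We overcome this with a gadget whose strong forces cancel
exactly, so that a much weaker circuit can steer it. The result is an
asymptotically good code that consists of \emph{all} proper $3$-colorings of a
bounded-degree graph and is decoded by $\Gal$. We then show that the
dependence of its rate on the degree is best possible.

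\subsection{Decodable Colorings}

For the converse we use a weak notion of success, which allows the partial
recovery obtained in~\cite{BV}.

\begin{defn}\label{def:dec}
Let $0<\eps<1$. A proper $3$-coloring $\varphi$ of $G$ is
\textbf{$\eps$-decodable} if, from every initial coloring within distance
$\eps n$ of $\varphi$, some run of $\Gal$ at some time outputs $\varphi(v)$ at
all but at most $\eps n/2$ vertices $v$. Let $M_\eps(G)$ be the largest number
of $\eps$-decodable colorings with pairwise distances greater than $\eps n$.
\end{defn}

\subsection{Our Results}

\begin{thm}\label{thm:construction}
There are constants $\eps_0,c_0,C_0>0$ such that, for infinitely many $m$ and
every integer $d\geq1$, some graph $G$ on $n=dm$ vertices has the following
properties.
\begin{enumerate}
\item All degrees of $G$ lie between $d$ and $C_0d$.
\item $G$ has at least $2^{c_0n/d}$ proper $3$-colorings, and any two proper
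$3$-colorings are at distance greater than $\eps_0n$.
\item For every proper $3$-coloring $\varphi$ and every initial coloring
within distance $\eps_0n$ of it, $\Gal$ converges to $\varphi$ on all vertices
within $C_0\log m$ iterations, however ties are broken.
\end{enumerate}
Item 3 also holds for the recoloring procedure of Alon and Kahale.
\end{thm}

\begin{thm}\label{thm:converse}
Let $G$ have $n$ vertices, at most $n/d$ of which have degree less than $d$.
Then $M_\eps(G)\leq C_\eps2^{22n/d}$, where $C_\eps$ depends only on $\eps$.
\end{thm}

Together the theorems give, for all $0<\eps\leq\eps_0$ and $d\geq1$,
\[
\frac{c_0}{d}\;\leq\;\limsup_{n\to\infty}\;\max_G\frac{\log_2M_\eps(G)}{n}
\;\leq\;\frac{22}{d},
\]
where $G$ ranges over the $n$-vertex graphs of minimum degree at least $d$.

\begin{rem}
The graphs of Theorem~\ref{thm:construction} have one ingredient that is
obtained by counting, so they are not explicit. The constants $c_0$ and
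$\eps_0$ are very small. In particular, we do not match the radius $n/120$
of~\cite{BV} for adversarial errors.
\end{rem}

For random errors one can get arbitrarily close to the distance $2n/3$ of a
uniformly random coloring. The \emph{$\gamma$-channel}, for $0<\gamma\leq1$,
acts on the vertices independently. It keeps a color with probability
$\gamma$, and otherwise replaces it by a uniformly random one.

\begin{cor}\label{cor:channel}
There is a constant $C_1$ such that, if $d\geq C_1/\gamma^2$, then $\Gal$
recovers any proper $3$-coloring of the graph of
Theorem~\ref{thm:construction} from the output of the $\gamma$-channel with
probability $1-O(1/m)$.
\end{cor}

The Shannon capacity of this channel is $O(\gamma^2)$. With
$d=\lceil C_1/\gamma^2\rceil$, our codes therefore achieve a fixed fraction of
capacity at every noise level.

\medskip

Codes made of proper colorings were studied by Zhu~\cite{Zhu}, who relates the
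size of a well separated \emph{subset} of the colorings to the spectral
expansion of the graph. Separation alone does not give decodability. The
complete bipartite graph $K_{n/2,n/2}$ has exponentially many proper
$3$-colorings at pairwise linear distance, while its $M_\eps$ is bounded by
Theorem~\ref{thm:converse}. The closest analog of
Theorem~\ref{thm:construction} that we know is due to Chaudhuri and
Fiete~\cite{CF}, who built Hopfield networks with exponentially many robust
stable states from expander codes. There a stored state need only be stable
under the dynamics. Here it must satisfy every edge, so no edge can be used to
bias a vertex against a color that it sometimes has to take. Our passage from
local to global correction is the standard expansion
argument~\cite{SS,BM,AK}, and the use of a palette triangle to encode truth
values comes from NP-completeness reductions~\cite{GJS}.

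\medskip

The first half of the proof of Theorem~\ref{thm:converse} is an algorithm.

\begin{thm}\label{thm:algorithm}
For graphs as in Theorem~\ref{thm:converse}, one can find a proper
$3$-coloring, or decide that there is none, in deterministic time
$2^{18n/d}n^{O(1)}$.
\end{thm}

The classical method for graphs of minimum degree $d$ tries all colorings of a
dominating set and solves the rest by 2-SAT; see Edwards~\cite{Edw} and
Narayanaswamy and Subramanian~\cite{NS}. More recently, Vroon and
Bodlaender~\cite{VB} obtained time $\lambda^nn^{O(1)}$, where $\lambda$ is the
positive root of $x^{d+2}-x^{d+1}-6$. Both approaches give an exponent of
order $(n\log d)/d$, so Theorem~\ref{thm:algorithm} improves on them for large
$d$. Replacing every vertex of an $m$-vertex graph without isolated vertices
by $d$ twins preserves $3$-colorability and gives minimum degree at least $d$.
Hence the order $n/d$ is optimal under the Exponential Time
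Hypothesis~\cite{IPZ}.

\subsection{Structure of Paper}

Section~\ref{sec:alg} recalls the algorithm and gives two basic facts about
it. Section~\ref{sec:outer} finds a sparse graph with many robust colorings
over a large alphabet. Section~\ref{sec:cells} converts it to three colors,
and Section~\ref{sec:proof1} analyzes $\Gal$ on the result.
Section~\ref{sec:proof2}, which is independent of
Sections~\ref{sec:outer}--\ref{sec:proof1}, proves
Theorems~\ref{thm:converse} and~\ref{thm:algorithm}. We close with open
questions in Section~\ref{sec:discussion}.

\section{Gallager's Decoding Algorithm}\label{sec:alg}

\subsection{The Messages}

We use the rule of~\cite{BV} with threshold $\tau=1$, the value analyzed
there. Its constraint nodes only relay messages, so we omit them. At time $0$
every vertex sends its initial color to all its neighbors. To compute its
message to $u$ at time $t+1$, a vertex $v$ counts, for each color, the
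neighbors other than $u$ that sent it this color at time $t$. If at least two
counts are zero, it sends \Undecided. Otherwise it sends a color with the
smallest count. A \emph{run} is any way of breaking the ties.

The \emph{output} of $v$ is computed by the same rule from all neighbors of
$v$, and we regard it as one more message. The algorithm has \emph{converged
to $\varphi$} once every $v$ sends only $\varphi(v)$ from then on. In the
recoloring procedure of~\cite{AK}, every vertex simply takes, and sends, a
least popular color among all its neighbors.

Call a proper coloring $\varphi$ \emph{$\eps$-isolated} if every proper
coloring within distance $\eps n$ of $\varphi$ is within distance $\eps n/2$.

\begin{prop}\label{prop:isolated}
Every $\eps$-decodable coloring is $\eps$-isolated.
\end{prop}
\begin{proof}
Start $\Gal$ from a proper coloring $\psi$. By induction, a vertex $v$ never
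receives $\psi(v)$, and so it sends only $\psi(v)$ or \Undecided. If $\varphi$
is $\eps$-decodable and $\psi$ is within distance $\eps n$ of it, then the two
must agree on all but at most $\eps n/2$ vertices.
\end{proof}

\subsection{Weighted Graphs}\label{sec:weighted}

Let $H$ be a graph with positive integer edge weights, the largest being $W$.
We call its vertices \emph{nodes}. Define a simple unweighted graph $H[d]$ as
follows. Replace each node $x$ by the \emph{bag}
$\{x\}\times\mathbb{Z}_{3W}\times[d]$. Orient the edges of $H$ arbitrarily.
For an edge from $x$ to $y$ of weight $w$, join $(x,j,i)$ to $(y,j',i')$
whenever
\[
j'-j\in\{-1,0,1,\ldots,3w-2\}\pmod{3W}.
\]
The two bags then span a $3dw$-regular bipartite graph. We identify a coloring
of $H$ with the coloring of $H[d]$ that is constant on bags. A proper coloring
is \emph{frozen} if every vertex has neighbors of both other colors.

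\begin{prop}\label{prop:bags}
If all proper $3$-colorings of $H$ are frozen, then they are the only proper
$3$-colorings of $H[d]$.
\end{prop}
\begin{proof}
Take a proper coloring of $H[d]$ and fix $j$. The vertices $(x,j,1)$ span a
copy of $H$, so their coloring is frozen. For $j'\in\{j,j+1\}$, the vertex
$(x,j',i)$ is adjacent to $(y,j,1)$ for every neighbor $y$ of $x$. It therefore
has the color of $(x,j,1)$. As $j$ was arbitrary, each bag is monochromatic.
\end{proof}

Fix a proper coloring $\varphi$ of $H$ and a run of either algorithm on
$H[d]$. At a given time, a node $x$ is \emph{right} if all messages from its
bag equal $\varphi(x)$, and it \emph{avoids} a color if none of them equals
that color. A right neighbor of $x$ avoids $\varphi(x)$. We say that a color
$a\neq\varphi(x)$ is \emph{beaten at $x$} if
\[
\sum_{\substack{y\sim x:\ y\text{ is right}\\ \text{and }\varphi(y)=a}}w(xy)
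\;>\;
\sum_{\substack{y\sim x:\ y\text{ does not}\\ \text{avoid }\varphi(x)}}w(xy).
\]

\begin{prop}\label{prop:force}
If $a$ is beaten at $x$ at time $t$, then $x$ avoids $a$ at time $t+1$. If
both colors other than $\varphi(x)$ are beaten, then $x$ is right at time
$t+1$.
\end{prop}
\begin{proof}
Every vertex in the bag of $x$ receives $a$ at least $3d$ more times than it
receives $\varphi(x)$. After one message is left out, the count of $a$ is
still positive and larger than that of $\varphi(x)$.
\end{proof}

Being beaten is invariant under scaling the weights. We may thus use rational
weights from a fixed finite set, and clear denominators before forming $H[d]$.

\section{Properties of a Random Outer Graph}\label{sec:outer}

Call $\sigma:V(\Gamma)\to[q]$ a \emph{rich labeling} of a graph $\Gamma$ if
every vertex $u$ has no neighbor with label $\sigma(u)$, and at least $15$
neighbors with each other label.

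\begin{prop}\label{prop:outer}
There are integers $q,D\geq3$ and a constant $\delta>0$ such that, for
infinitely many $N$, some graph $\Gamma$ with $N$ vertices and maximum degree
at most $D$ satisfies the following.
\begin{enumerate}
\item For $1\leq s\leq\delta N$, any $s$ vertices span fewer than $2s$ edges.
\item $\Gamma$ has at least $2^N$ rich labelings.
\end{enumerate}
\end{prop}
\begin{proof}
Let $D=\lceil\frac32q\ln q\rceil$. A \emph{type} is a sequence
$(\ell_0,\ldots,\ell_D)\in[q]^{D+1}$ in which $\ell_0$ occurs once and every
other label occurs at least $45$ times. Let $\mathcal{T}$ be the set of types.
Since $\Pr[\mathrm{Bin}(D,\frac1{q-1})<45]=q^{-3/2+o(1)}$, a union bound gives
$|\mathcal{T}|\geq q(q-1)^D/2$ for large $q$. Hence
\[
\theta:=|\mathcal{T}|\,(q(q-1))^{-D/2}\geq\frac q2\Bigl(1-\frac1q\Bigr)^{D/2}
=q^{1/4+o(1)}.
\]
Fix $q$ so large that $\theta\geq3$.

Take two sides of $L=N/2$ vertices each, where $L$ is a large multiple of
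$|\mathcal{T}|$. A \emph{configuration} is a sequence of $D$ perfect matchings
between the sides; there are $(L!)^D$ of these. A \emph{typing} assigns types
to the vertices, using all types equally often on each side; there are
$|\mathcal{T}|^NN^{-O(1)}$ of these. The two are \emph{compatible} if
$\ell_j(u)=\ell_0(v)$ whenever $v$ is the partner of $u$ in the $j$th matching.

Fix a typing and put $\kappa=L/(q(q-1))$. By symmetry, for every $j\geq1$ and
all labels $i\neq i'$, exactly $\kappa$ vertices on each side have
$(\ell_0,\ell_j)=(i,i')$. The $j$th matching must pair this block with the
block $(i',i)$ of the other side, and may do so in any way. The number of
compatible configurations is therefore
\[
(\kappa!)^{q(q-1)D}\geq(L!)^D(q(q-1))^{-LD}.
\]

Choose one of them uniformly. Any $r\leq\kappa/2$ prescribed edges, each in a
prescribed matching, are all present with probability at most $(2/\kappa)^r$.
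Call a configuration \emph{sparse} if it satisfies item 1, with edges counted
with multiplicity. For a constant $K=K(q)$ and small enough $\delta$, the
probability of not being sparse is at most
\[
\sum_{1\leq s\leq\delta N}\binom Ns\binom{Ds^2}{2s}
\Bigl(\frac2\kappa\Bigr)^{2s}
\leq\sum_{1\leq s\leq\delta N}\Bigl(\frac{Ks}{N}\Bigr)^s\leq\frac12 .
\]

Summing over the typings and dividing by $(L!)^D$, we find a sparse
configuration compatible with at least $\theta^NN^{-O(1)}\geq2^N$ typings.
Each of these typings is determined by its labeling $u\mapsto\ell_0(u)$. By
sparseness with $s=2$, no edge has multiplicity above $3$. So all these
labelings are rich in the graph $\Gamma$ obtained by merging parallel edges.
\end{proof}

\section{From Many Labels to Three Colors}\label{sec:cells}

We now build a weighted graph $H$ with one \emph{cell} of bounded size for
each vertex $u$ of $\Gamma$. The cell stores the label $\sigma(u)$ in $q$
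Boolean indicators. Neighboring cells switch off the indicators of wrong
labels. The harder task is to switch on the correct one. This is done by a
path that cannot be $2$-colored, and so must use a third color somewhere. The
position of that color switches on an indicator. While the indicators are off,
the heavy edges favor no position, and a circuit with light edges can choose
it.

Throughout, $(a,b,c)$ ranges over the six orderings of the colors.

\subsection{The Cell}

\paragraph{Palette.}
Cell $u$ contains a triangle $P_u^1,P_u^2,P_u^3$. For $uv\in E(\Gamma)$ and
$a\neq b$, join $P_u^a$ to $P_v^b$. In any proper coloring, $P_u^a$ and
$P_v^a$ then have the same color. After renaming the colors in each component,
we may and do assume that $P_u^a$ always has color $a$.

An \emph{$ab$-literal} of cell $u$ is a node joined to $P_u^c$ by an edge
called its \emph{anchor}. We call $c$ its \emph{third color}. The literal is
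\emph{true} when it has color $a$, and \emph{false} when it has color $b$. A
\emph{wire} $x$ consists of one $ab$-literal $x^{ab}$ for each ordered pair
$ab$. It is \emph{consistent} if its six literals have the same truth value.
Negation needs no new nodes: $(\neg x)^{ab}=x^{ba}$.

\paragraph{Indicators.}
Cell $u$ has wires $h_{u,1},\ldots,h_{u,q}$, where $h_{u,i}$ stands for
``$\sigma(u)=i$''. For $uv\in E(\Gamma)$, join $h_{u,i}^{ab}$ to
$h_{v,i}^{ac}$ by a \emph{conflict edge}. This edge only forbids its two ends
from both being true.

\paragraph{Gates.}
A gate creates a new wire $z$ from earlier ones. We use two kinds, and list
the edges other than the anchors.
\begin{itemize}
\item \emph{Copy of $x$.} Join $z^{ab}$ to $x^{ba}$, $x^{bc}$ and $x^{ca}$.
\item \emph{Conjunction of $x$ and $y$.} Add an auxiliary node $f^{ab}$, and
join it to $x^{ab}$, $x^{ac}$ and $y^{cb}$. Join $z^{ab}$ to $x^{ca}$,
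$y^{ca}$ and $f^{ab}$.
\end{itemize}
Suppose the inputs are consistent. In a copy, $z^{ab}$ sees exactly the colors
$b,c$ if $x$ is true, and $a,c$ if $x$ is false. For a conjunction the colors
are as follows.
\[
\begin{array}{ll|cc|cc}
x&y&\text{inputs of }f^{ab}&f^{ab}&\text{seen by }z^{ab}&z^{ab}\\\hline
\text{false}&\text{either}&b,c&a&a,c&b\\
\text{true}&\text{false}&a,b&c&a,c&b\\
\text{true}&\text{true}&a,c&b&b,c&a
\end{array}
\]
So each gate has a unique proper extension. In it, $z$ is consistent and has
the intended value, and every new node sees two colors.

A copy also forces its input to be consistent. Indeed, in a proper coloring
$z^{ab}$ and $x^{ba}$ have the same truth value, and the other two edges give
$x^{bc}\Rightarrow x^{ba}\Rightarrow x^{ca}$. Over all orderings $(a,b,c)$,
these implications make the six literals of $x$ equivalent.

\paragraph{Circuit.}
Cell $u$ contains a copy $x_{v,i}$ of $h_{v,i}$ for every neighbor $v$ of $u$
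and every $i$. From these it computes the wires
\[
y_i=\bigvee_{|S|=5}\ \bigwedge_{v\in S}x_{v,i},\qquad
g_i=\bigvee_{j\geq i}\neg y_j,\qquad
g_i'=\bigwedge_{j\leq i}y_j\qquad(i\in[q]),
\]
\[
\mathit{ok}=\bigvee_{i}\ \bigwedge_{j\neq i}\ \bigvee_{|S|=15}\
\bigwedge_{v\in S}x_{v,j}.
\]
Here $S$ ranges over sets of neighbors of $u$. The formulas are implemented as
written, using binary conjunctions and De Morgan's laws. We join
$\mathit{ok}^{12}$ to $P_u^2$, which forces $\mathit{ok}$ to be true. When the
indicators describe a rich labeling $\sigma$, the wires $y_i$, $g_i$, $g_i'$
mean $\sigma(u)\neq i$, $\sigma(u)\geq i$ and $\sigma(u)>i$, respectively.

\paragraph{Paths.}
For each ordering $(a,b,c)$, cell $u$ contains a path of new nodes
$p_1,\ldots,p_q$. Let $\alpha_i=a$ for odd $i$ and $\alpha_i=c$ for even $i$.
Put $p_0=P_u^{\alpha_0}$ and $p_{q+1}=P_u^{\alpha_q}$. For $i\in[q]$, join
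$p_i$ to $p_{i-1}$, $p_{i+1}$ and $h_{u,i}^{ab}$ by \emph{path edges}. Also
join $p_i$ to its three \emph{hints}
\[
g_i^{\alpha_{i+1}\alpha_i},\qquad (g_i')^{\alpha_{i+1}\alpha_i},\qquad
y_i^{ba}.
\]
For a rich labeling $\sigma$, the hints determine the color of $p_i$:
\begin{equation}\label{eq:path}
\begin{array}{c|c|c|c}
&\text{hints}&p_i&h_{u,i}^{ab}\\\hline
i<\sigma(u)&\alpha_{i+1},\ \alpha_{i+1},\ b&\alpha_i&b\\
i=\sigma(u)&\alpha_{i+1},\ \alpha_i,\ a&b&a\\
i>\sigma(u)&\alpha_i,\ \alpha_i,\ b&\alpha_{i+1}&b
\end{array}
\end{equation}
The column for $p_i$ is also valid for $i=0$ and $i=q+1$. In every row, the
hints show exactly the two colors that $p_i$ does not have.

\paragraph{Weights.}
List the edges created by the gates of a cell, anchors excluded, gate by gate
in the order of computation. Within a conjunction, put the edges
$f^{ab}z^{ab}$ last. Append the hint edges and the edge from
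$\mathit{ok}^{12}$ to $P_u^2$. We call all these edges \emph{light}, and give
the $j$th one weight $2^{-j}/D$. A light edge thus outweighs all later light
edges of its cell together. The light edges at an indicator literal come from
at most $D$ cells, so their total weight is less than $1$.

Conflict edges have weight $1$, and path edges have weight $5$. Anchors have
weight $A$, a constant greater than the total weight of the other edges at any
literal. Edges between palette nodes have weight $B$, a constant greater than
the total weight of the remaining edges at any palette node.

The size of a cell, the degrees of $H$ and the set of weights are all bounded
in terms of $q$ and $D$.

\subsection{The Proper Colorings}

\begin{prop}\label{prop:colorings}
Up to renaming colors in each component, the proper $3$-colorings of $H$
correspond bijectively to the rich labelings of $\Gamma$. All of them are
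frozen.
\end{prop}
\begin{proof}
Take a proper coloring. Every indicator is copied in some cell, so it is
consistent, and hence all gates compute their intended values.

If no node $p_1,\ldots,p_q$ of a path had color $b$, then $p_i$ would have
color $\alpha_i$ for all $i\leq q$, and $p_q$ would clash with $p_{q+1}$. So
some indicator $h_{u,i}$ is true. By the conflict edges, $h_{v,i}$ is false
for all neighbors $v$ of $u$. Since $\mathit{ok}$ is true, for each $j\neq i$
at least $15$ neighbors have $h_{v,j}$ true, and therefore $h_{u,j}$ is false.
The indicators thus describe a rich labeling. It determines the colors of the
circuits and, by~\eqref{eq:path}, of the paths.

Conversely, the colors prescribed above for a rich labeling satisfy every
edge. Palette nodes, circuit nodes and path nodes see two colors, as noted
already. A literal $h_{u,i}^{ab}$ sees $c$ through its anchor. If it is true,
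it sees $b$ on its path. If it is false, it sees $a$ through a conflict edge.
\end{proof}

\section{Proof of Theorem~\ref{thm:construction}}\label{sec:proof1}

Let $G=H[d]$. It has $n=dm$ vertices, where $m=3W|V(H)|=\Theta(N)$, and its
degrees are at least $d$ and at most $O(d)$. By
Propositions~\ref{prop:bags}, \ref{prop:outer} and~\ref{prop:colorings}, it
has at least $2^N$ proper colorings, and each comes from a rich labeling. Fix
one of them, $\varphi$, with labeling $\sigma$. Truth values below refer to
$\varphi$. We first show that a cell repairs itself if at most four of its
neighbors are faulty. We then use the sparseness of $\Gamma$.

\subsection{Repairing One Cell}

Let $X\subseteq V(\Gamma)$. The errors are \emph{confined to $X$} at a given
time if all palette nodes and indicator literals of cells outside $X$ are
right.

Let $u$ have at most four neighbors in $X$; possibly $u\in X$. We declare some
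wires of its circuit \emph{determined}. A copy $x_{v,i}$ is determined if
$v\notin X$. The negation of a determined wire is determined. A conjunction is
determined if both inputs are, or if one input is determined and false. The
\emph{determined nodes} are the literals of determined wires, and the
auxiliary nodes of conjunctions with two determined inputs.

All hints are determined. It suffices to check this for the wires $y_i$. If
$i\neq\sigma(u)$, then at least $11$ neighbors outside $X$ have label $i$, so
some term of $y_i$ is determined and true. If $i=\sigma(u)$, then every
$5$-set of neighbors has a member outside $X$, so every term is determined and
false.

Say that cell $u$ is \emph{$X$-good} if each of its literals avoids its third
color, and its palette nodes, indicator literals, path nodes and determined
nodes are all right.

\begin{prop}\label{prop:cell}
There is a constant $T$ with the following property. If $u$ has at most four
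neighbors in $X$, then the conditions for cell $u$ to be $X$-good can be
arranged in a list of length at most $T$, such that each condition holds at
time $t+1$ provided that, at time $t$, the earlier ones hold and the errors
are confined to $X$.
\end{prop}
\begin{proof}
We give the list, and check in each case that the relevant colors are beaten.
Proposition~\ref{prop:force} then applies.

\emph{1. The palette nodes are right.} The node $P_u^a$ receives each color
$b\neq a$ from at least $11$ right palette nodes, with total weight at least
$11B$. At most ten palette nodes can send it $a$: two in its own cell, and two
in each neighboring cell in $X$. Its remaining edges weigh less than $B$.

\emph{2. Every literal avoids its third color.} Its anchor leads to a right
node and outweighs all its other edges. So from here on the third color is
beaten at every literal of the cell.

\emph{3. The determined nodes are right.} We take them in the order of
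computation, with $f^{ab}$ before $z^{ab}$. Consider a node of a gate all of
whose inputs are right. By Section~\ref{sec:cells}, its anchor (if it has one)
and its earlier neighbors supply both colors other than its own. Its own color
can arrive only along later light edges, so both other colors are beaten.

It remains to treat $z=x\wedge y$ when, say, $x$ is determined and false. Here
$\varphi(z^{ab})=b$, and $x^{ca}$ is right with color $a$. The literal
$y^{ca}$ avoids $b$ by step 2. All other light edges at $z^{ab}$ come later
than the edge from $x^{ca}$. Hence $a$ is beaten.

\emph{4. The false indicators are right.} Let $i\neq\sigma(u)$. The literal
$h_{u,i}^{ab}$ has color $b$, and it receives $a$ from right nodes along at
least $11$ conflict edges. It can receive $b$ only along its path edge, at
most four conflict edges, and light edges. These weigh less than $5+4+1$.

\emph{5. The path nodes are right.} Put $\ell=\sigma(u)$, and use the order
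\[
p_1,\ldots,p_{\ell-1},\quad p_q,\ldots,p_{\ell+1},\quad p_\ell .
\]
Each $p_i$ has three path edges. When its turn comes, two of them lead to
nodes already known to be right. These are $p_{i-1}$ and $h_{u,i}^{ab}$ if
$i<\ell$, they are $p_{i+1}$ and $h_{u,i}^{ab}$ if $i>\ell$, and they are
$p_{\ell-1}$ and $p_{\ell+1}$ if $i=\ell$. By~\eqref{eq:path}, the two nodes
carry the two colors other than $\varphi(p_i)$. The hints are right by step 3,
and they also supply both of these colors. So each of the two colors has
weight greater than $5$. The color $\varphi(p_i)$ can arrive only along the
third path edge, whose weight is $5$.

\emph{6. The true indicator is right.} The literal $h_{u,\ell}^{ab}$ has color
$a$, and it receives $b$ from $p_\ell$ with weight $5$. It can receive $a$
only along at most four conflict edges and light edges. These weigh less than
$4+1$.
\end{proof}

\subsection{Repairing All Cells}

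\begin{prop}\label{prop:global}
Suppose that at time $1$ at most $\delta N/2$ cells contain a node that is not
right. Then the algorithm converges to $\varphi$ in $O(\log N)$ iterations.
\end{prop}
\begin{proof}
Let $Y$ be the set of these cells. Starting from $Y$, keep adding a vertex of
$\Gamma$ with at least five neighbors in the current set, for as long as one
exists. Call the result $X_0$. If $Y\neq\emptyset$, there are fewer than $|Y|$
additions. Otherwise some $2|Y|\leq\delta N$ vertices would span at least
$5|Y|$ edges, contrary to Proposition~\ref{prop:outer}. Thus
$|X_0|\leq\delta N$, and every vertex outside $X_0$ has at most four neighbors
in $X_0$.

At time $1$ all cells outside $X_0$ are $X_0$-good. By
Proposition~\ref{prop:cell} and induction on time, they stay so. In
particular, the errors are confined to $X_0$ at all times $t\geq1$.

Let $X_{j+1}$ be the set of vertices of $X_j$ with at least five neighbors in
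$X_j$. Suppose that the errors are confined to $X_j$ from time $t$ on. By
induction along the list of Proposition~\ref{prop:cell}, each cell of
$X_j\setminus X_{j+1}$ is $X_j$-good from time $t+T$ on. So from that time the
errors are confined to $X_{j+1}$. Summing the degrees inside $X_j$ gives
$5|X_{j+1}|\leq4|X_j|$, and hence $X_j=\emptyset$ for some $j=O(\log N)$. For
$X=\emptyset$ all circuit nodes are determined. After $T$ more iterations,
every node is right and remains so.
\end{proof}

Now start within distance $\eps_0n$ of $\varphi$. Since $\varphi$ is frozen on
$H$, each vertex $v$ of $G$ has, under $\varphi$, at least $3d$ neighbors of
each color other than its own. Suppose fewer than $d$ neighbors of $v$ start
with a wrong color. Then $v$ receives $\varphi(v)$ fewer than $d$ times, and
each other color more than $2d$ times. All its messages at time $1$ are
therefore $\varphi(v)$.

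So a node is right at time $1$ unless the bags of its neighbors contain at
least $d$ errors in total. As $H$ has bounded degree, the number of exceptions
is $O(\eps_0n/d)=O(\eps_0N)$. For a small enough constant $\eps_0$,
Proposition~\ref{prop:global} gives item 3, for both algorithms. Finally, two
distinct proper colorings cannot be within distance $\eps_0n$, since a run
started from one of them would converge to both. This proves
Theorem~\ref{thm:construction}.

\begin{proof}[Proof of Corollary~\ref{cor:channel}]
Fix a vertex $v$ and a color $a\neq\varphi(v)$. Let $\xi$ be the number of
neighbors of $v$ that start with $a$, minus the number that start with
$\varphi(v)$. This is a sum of at most $C_0d$ independent terms in $[-1,1]$,
with mean at least $3\gamma d$. Take $C_1\geq1$, so that $\gamma d\geq1$.
Hoeffding's inequality gives
\[
\Pr[\xi\leq1]\leq\exp(-2\gamma^2d/C_0)\leq\exp(-2C_1/C_0).
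\]
Say that $v$ \emph{fails} if $\xi\leq1$ for one of the two choices of $a$. A
vertex that does not fail sends only $\varphi(v)$ at time $1$.

The vertices of $G$ fall into $m=O(N)$ classes $\{(x,j)\}\times[d]$, and the
members of a class have the same neighbors. For large $C_1$, the expected
number of failing classes is at most $\delta N/4$. Each class shares neighbors
with only $O(1)$ others, so the variance is $O(m)$. By Chebyshev's inequality,
Proposition~\ref{prop:global} applies with probability $1-O(1/m)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:converse} and~\ref{thm:algorithm}}
\label{sec:proof2}

A dominating set may need about $(n\ln d)/d$ vertices, which is too many to
enumerate. We stop before all vertices are dominated, and give each remaining
vertex a default color. A departure from the default will determine the colors
of $d/4$ further vertices, and so pay for itself.

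\subsection{A Search Tree}

Given a partial coloring, \emph{propagation} repeatedly takes an uncolored
vertex that sees two colors and gives it the third. We discard the partial
coloring if it has or acquires a monochromatic edge. No proper extension is
lost in this way. A \emph{state} is a proper partial coloring that colors all
vertices of degree less than $d$, and on which propagation has finished.

In a state, the \emph{list} of an uncolored vertex is the set of colors that it
does not see. Let $Y$ and $U$ be the sets of uncolored vertices with lists of
size two and three, respectively. The potential $\Phi=|Y|+2|U|$ lies between
$0$ and $2n$. When a state is extended, no vertex increases its contribution
to $\Phi$.

Call a state \emph{thin} if every uncolored vertex has fewer than $d/4$
neighbors in $U$. In a thin state, each $u\in U$ has more than $3d/4$
neighbors in $Y$. We can therefore fix a set $S_u\subseteq Y$ of at least
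$d/4$ neighbors of $u$ that share one list. The color missing from that list
is the \emph{default} of $u$. Every vertex of $S_u$ already sees this color.
Hence, \emph{if $u$ gets any other color, propagation colors all of $S_u$}.

A thin state is \emph{terminal} if it has a proper extension to $G$ in which
all vertices of $U$ have their defaults.

\begin{prop}\label{prop:two}
Given a thin state, one can find in polynomial time either an extension
showing that it is terminal, or a set $R\subseteq U$ with $|R|\leq2$ such that
every proper extension gives some vertex of $R$ a non-default color.
\end{prop}
\begin{proof}
If two adjacent vertices of $U$ have the same default, let $R$ consist of
them. Otherwise, express the proper list colorings of $G[Y]$ by a 2-CNF
formula $F$, with one variable for each vertex. If $F$ is unsatisfiable, take
$R=\emptyset$. Assume that it is satisfiable.

Giving $u\in U$ its default imposes values on some variables of $F$. Impose
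all these values, for all $u\in U$, and follow the implications of $F$, as
in~\cite{EIS}. Each derived value follows from a single imposed value by a
chain of implications. So if some variable receives both values, then at most
two vertices of $U$ are responsible, and we let $R$ consist of them.

If no variable receives both values, then every clause containing an assigned
variable is satisfied. Set the other variables according to any solution of
$F$. Together with the defaults, this is a proper extension.
\end{proof}

\begin{prop}\label{prop:tree}
In time $2^{18n/d}n^{O(1)}$ one can list at most $2^{18n/d}$ terminal states
such that every proper $3$-coloring of $G$ extends one of them.
\end{prop}
\begin{proof}
Color the vertices of degree less than $d$ in all possible ways, and
propagate. This gives at most $3^{n/d}$ states. At a state that is not thin,
take an uncolored vertex with at least $d/4$ neighbors in $U$, and branch on
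its color. At a thin state, apply Proposition~\ref{prop:two}. If the state is
terminal, list it. Otherwise branch on a vertex $u\in R$ and a non-default
color for it. Propagate in every branch.

Each proper extension of a state survives in some branch. There are at most
four branches. In each branch that is not discarded, $\Phi$ falls by at least
$d/4$, since either $d/4$ vertices leave $U$ or all of $S_u$ is colored. The
depth is thus at most $8n/d$, and the number of leaves is at most
$3^{n/d}4^{8n/d}\leq2^{18n/d}$.
\end{proof}

Each listed state comes with a proper extension, so
Theorem~\ref{thm:algorithm} follows.

\subsection{Isolated Extensions of a Terminal State}

\begin{prop}\label{prop:count}
Let $s=\lceil(2/\eps)\ln(4/\eps)\rceil$. Let $\mathcal{F}$ be a family of
$\eps$-isolated colorings that extend one terminal state $\pi$ and have
pairwise distances greater than $\eps n$. Then
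$|\mathcal{F}|\leq2\cdot3^s\cdot2^{4n/d}$.
\end{prop}
\begin{proof}
The sets $Y$, $U$, $S_u$ and the defaults refer to $\pi$ throughout. Fix a
proper extension $\psi$ of $\pi$ that uses the defaults on $U$.

For $\varphi\in\mathcal{F}$, let $\Delta$ be the set on which $\varphi$ and
$\psi$ differ. Draw an arc $x\to y$ whenever $xy\in E(G)$ and
$\psi(x)=\varphi(y)$. Both ends of an arc lie in $\Delta$. Call a subset of
$\Delta$ \emph{closed} if no arc leaves it. Replacing $\varphi$ by $\psi$ on a
closed set gives a proper coloring. Since $\varphi$ is $\eps$-isolated, a
closed set is either \emph{small}, of size at most $\eps n/2$, or has size
greater than $\eps n$. It follows that a union of two small closed sets is
small. So there is a small closed set $Z$ that contains all the others.

Let $K$ be a sink strong component of the digraph induced on
$\Delta\setminus Z$. Then $Z\cup K$ is closed and not small, so
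$|K|>\eps n/2$. In particular, there are fewer than $2/\eps$ such components.
A sample of $s$ independent uniform vertices meets all of them with
probability at least $1-(2/\eps)e^{-\eps s/2}\geq1/2$. We can therefore fix a
set $Q$ of at most $s$ vertices that meets all these components for at least
half of the members of $\mathcal{F}$. For each such member $\varphi$, every
vertex of $\Delta\setminus Z$ has a directed path to $Q$.

We now describe such a $\varphi$ by a sequence of queries. Start from $\pi$,
ask for $\varphi$ on $Q$, and propagate. As long as some uncolored vertex $x$
sees the color $\psi(x)$, ask for $\varphi(x)$ at the first such $x$, and
propagate. All colors assigned agree with $\varphi$, and each of these later
queries has two possible answers.

Consider a vertex $x$ at the moment of such a query. It sees no color other
than $\psi(x)$, since propagation has finished. A vertex of $Y$ already sees,
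under $\pi$, a color different from its $\psi$-color. Hence $x\in U$, and
$\psi(x)$ is its default. No vertex of $S_x$ can have that color, so all of
$S_x$ is still uncolored. The answer is a non-default color, and then
propagation colors all of $S_x$. Consequently there are at most $4n/d$ of
these queries, and at most $3^s2^{4n/d}$ complete sequences of answers.

At the end, if $x\to y$ and $y$ is colored, then $x$ is colored too. So all of
$\Delta\setminus Z$ is colored. Filling in the uncolored vertices from $\psi$
gives a word that depends only on the answers, and differs from $\varphi$ only
on $Z$. Two members with the same answers are thus within distance $\eps n$,
and so they coincide. This gives $|\mathcal{F}|/2\leq3^s2^{4n/d}$.
\end{proof}

Propositions~\ref{prop:isolated}, \ref{prop:tree} and~\ref{prop:count} give
Theorem~\ref{thm:converse}, with $C_\eps=2\cdot3^s$.

\section{Discussion}\label{sec:discussion}

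The analogy of~\cite{BV} between coloring and decoding extends to codes of
positive rate, and the best rate at minimum degree $d$ has order $1/d$. The
converse uses the decoder only through Proposition~\ref{prop:isolated}. It
therefore applies to every decoder that, when given a proper coloring, may
erase colors but never changes them.

\medskip

The bound on isolated colorings is special to three colors. Take the graph of
Theorem~\ref{thm:construction} with $d=1$, and join it completely to $n$ new
independent vertices. The result has $2n$ vertices and minimum degree at least
$n$. In a proper $4$-coloring the new vertices share one color, so there are
exponentially many such colorings, all at pairwise linear distance. We do not
know whether Theorem~\ref{thm:converse} itself, which concerns decodable
colorings, extends to four or more colors.

\medskip

Our graphs contain many short cycles, whereas sparse planted graphs are
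locally tree-like. Can $\Gal$ correct a linear number of errors in
$3$-colorings at a fixed positive rate on graphs of growing girth? We also
leave open the largest fraction of adversarial errors that it can correct at
positive rate, and in particular whether this fraction reaches $1/120$.

\end{document}
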